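# On contiguity and the efficiency of kriging predictors: a counterexample, and a short proof under a compactness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging weights are usually computed from an estimated covariance function. Putter & Young (2001) state that the resulting predictor is asymptotically efficient whenever the optimal prediction error tends to zero and the Gaussian distributions under the true and estimated covariances are almost surely contiguous. We show that this statement is false, even for a deterministic, uniformly consistent sequence of covariance functions. We then give a short, self-contained proof of a corrected statement. For deterministic sequences we add the assumption that the sequence is totally bounded in a distance measuring relative errors in variances. For data-dependent estimators we assume instead that the estimates lie in a class that is uniformly comparable to the true covariance and satisfies an entropy condition. The Matérn model with known smoothness and range in a compact interval is an example.

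*Mathematics Subject Classification.* Primary 62M20; Secondary 60G15, 60G60.

*Key words and phrases.* Chaining, contiguity, Gaussian process, Hellinger affinity, kriging, plug-in prediction.

## 1. Introduction

Kriging predicts a stationary Gaussian process $Z$ at a location $x_0$ by a weighted sum of its values at $x_1,\dots,x_n$. The weights add up to one and are chosen to minimise the mean squared error. They depend on the covariance function $C$, which in practice is replaced by an estimate $\hat C_n$. Let $e_n$ and $\hat e_n$ be the errors of the predictors computed from $C$ and $\hat C_n$. The second predictor is *asymptotically efficient* if

$$\lim_{n\to\infty}\frac{E_C\,\hat e_n^{\,2}}{E_C\,e_n^2}=1. \tag{1.1}$$

The case where $\hat C_n$ is one fixed, incorrect covariance function is well understood. Stein (1988) proved (1.1) when $E_Ce_n^2\to0$ and the two Gaussian laws are equivalent. Later treatments (Stein 1990; Stein 1999, Chapter 4) use the Feldman–Hájek description of equivalence by a Hilbert–Schmidt operator. Kirchner & Bolin (2022) obtained necessary and sufficient conditions for a uniform version of (1.1), with a compact operator in place of the Hilbert–Schmidt one.

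Less is known when $\hat C_n$ changes with $n$. Let $P_n$ and $\hat P_n$ be the centred Gaussian distributions of $(Z(x_0),\dots,Z(x_n))$ under $C$ and $\hat C_n$. Theorem 2.1 of Putter & Young (2001) asserts the following.

> **(PY)** If $E_Ce_n^2\to0$, and $\{P_n\}$ and $\{\hat P_n\}$ are almost surely contiguous, then (1.1) holds.

**Statement (PY) is false, so it cannot be proved at full strength.** Take $x_0=0$, $x_n=2^{1-n}$ and

$$C(t)=(1-|t|)_+,\qquad \hat C_n(t)=C(t)+\tfrac12x_n\cos(\pi t/x_n). \tag{1.2}$$

Then $E_Ce_n^2\to0$ and the two sequences of distributions are mutually contiguous, yet the ratio in (1.1) equals $5/4$ for every $n\ge2$. We verify this in Example 4.1, where we also locate the faulty step in the original proof. We are not aware of an earlier correction.

The purpose of this note is to prove a corrected statement as simply as possible. In Section 2 we show that (PY) holds for deterministic sequences that are totally bounded in the distance (2.3) below. This includes the fixed covariance function of Stein (1988). The proof is finite-dimensional. It needs neither the Feldman–Hájek theorem nor a law of large numbers, and it does not have to be repeated with $C$ and $\hat C_n$ interchanged. In Section 3 we allow $\hat C_n$ to depend on the data, under a comparability condition and an entropy condition. Section 4 contains two counterexamples and an application to the Matérn model. Section 5 concerns the estimated prediction error.

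The ingredients are not new. The near-orthogonality of kriging errors along a sparse subsequence comes from Stein (1988). Combining it with a Hilbert–Schmidt bound is a finite-dimensional form of the operator argument mentioned above. That bound is the necessity half of Lemma 3.2 of Putter & Young (2001). We derive it directly from the Hellinger affinity, in the manner of Kakutani (1948) and Oosterhoff & van Zwet (1979). Inequality (2.4) is a version of Strang's lemma from numerical analysis (see Ciarlet 1978), and Section 3 uses the chaining method of Dudley (1967).

We end the introduction with two remarks on scope. Like (PY), our theorems concern a single infinite sequence of locations. They are stated for ordinary kriging, but their proofs apply equally to kriging with a known zero mean: one drops the constraint $\sum a_i=0$ from the definition of $H_n$ below.

## 2. Asymptotic efficiency for deterministic sequences

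Let $x_0,x_1,\dots$ be distinct points of $\mathbb R^d$, let $Z$ be a centred stationary Gaussian process with covariance function $C$, and write $Z_i=Z(x_i)$. All covariance functions are assumed to give nonsingular covariance matrices at these points.

Let $H_n$ be the space of contrasts $\sum_{i=0}^na_iZ_i$ with $\sum a_i=0$. Let $V_n\subset H_n$ be the subspace on which $a_0=0$, and put $H=\bigcup_nH_n$. A covariance function $B$ defines a bilinear form on $H$ by

$$B\Big(\sum_ia_iZ_i,\sum_jb_jZ_j\Big)=\sum_{i,j}a_ib_jB(x_i-x_j).$$

Inner products and norms refer to the true covariance: $\langle u,v\rangle=C(u,v)$ and $\|u\|^2=\operatorname{var}_C(u)$.

The kriging error $e_n(B)$ computed from $B$ minimises $B(u,u)$ over $u\in Z_1-Z_0+V_n$. It is therefore the element of this affine space that satisfies

$$B(e_n(B),v)=0\qquad\text{for all }v\in V_n. \tag{2.1}$$

Write $e_n=e_n(C)$, $\hat e_n=e_n(\hat C_n)$, $s_n=\|e_n\|$ and $u_n=e_n/s_n$. Since $e_n(B)-e_n\in V_n$, Pythagoras' theorem gives

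$$\frac{\|e_n(B)\|^2}{s_n^2}=1+r_n(B)^2,\qquad\text{where } r_n(B)=\frac{\|e_n(B)-e_n\|}{s_n}. \tag{2.2}$$

We compare covariance functions by the possibly infinite distance

$$\rho(A,B)=\sup_{0\ne u\in H}\frac{|A(u,u)-B(u,u)|}{\|u\|^2}. \tag{2.3}$$

By polarisation, $|(A-B)(u,v)|\le\rho(A,B)\|u\|\|v\|$. If $A$, $B$ and $C$ have spectral densities $f_A$, $f_B$ and $f>0$, then $\rho(A,B)\le\sup|f_A-f_B|/f$.

Kriging errors are stable under a change of covariance. Suppose that $B(v,v)\ge c\|v\|^2$ on $V_n$, and take $v=e_n(B)-e_n(A)\in V_n$. Two applications of (2.1) give

$$c\|v\|^2\le B(v,v)=-B(e_n(A),v)=(A-B)(e_n(A),v). \tag{2.4}$$

In particular, taking $A=C$,

$$c\,r_n(B)\le\eta_n(B),\qquad\text{where }\eta_n(B)=\sup_{v\in H_n,\ \|v\|\le1}|(B-C)(u_n,v)|. \tag{2.5}$$

Note that $|\eta_n(A)-\eta_n(B)|\le\rho(A,B)$.

**Definition 2.1.** The sequence $\{\hat P_n\}$ is *contiguous* with respect to $\{P_n\}$ if $\hat P_n(F_n)\to0$ for all events $F_n$ with $P_n(F_n)\to0$. A set of covariance functions is *totally bounded* if, for every $\varepsilon>0$, it is a finite union of sets of $\rho$-diameter at most $\varepsilon$.

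**Theorem 2.1.** *Let $\{\hat C_n\}$ be a deterministic, totally bounded sequence of covariance functions. If $s_n\to0$ and $\{\hat P_n\}$ is contiguous with respect to $\{P_n\}$, then $\eta_n(\hat C_n)\to0$ and (1.1) holds.*

*Proof. Step 1: contiguity bounds the eigenvalues.* Choose an orthonormal basis $(w_i)$ of $H_n$ that diagonalises the form $\hat C_n$, and put $\lambda_i=\hat C_n(w_i,w_i)$. The $w_i$ are independent $N(0,1)$ under $P_n$ and independent $N(0,\lambda_i)$ under $\hat P_n$. Let $p$ and $q$ be their joint densities in the two cases, and let $\tau_n=\int\sqrt{pq}$. A Gaussian integral in each coordinate gives

$$\tau_n^{-4}=\prod_i\frac{(1+\lambda_i)^2}{4\lambda_i}=\prod_i\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)\ge\sum_i\frac{(\lambda_i-1)^2}{4\lambda_i}.$$

The event $\{q>p\}$ has probability at most $\tau_n$ under $P_n$ and at least $1-\tau_n$ under $\hat P_n$. Contiguity therefore forces $\liminf\tau_n>0$, so the last sum is bounded in $n$. Since $(\lambda-1)^2/\lambda=\lambda+\lambda^{-1}-2$, there are constants $c>0$ and $K<\infty$, independent of $n$, such that

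$$c\le\lambda_i\le c^{-1},\qquad\sum_i(\lambda_i-1)^2\le K. \tag{2.6}$$

*Step 2: one covariance function can do badly at only a few scales.* For $m\le n$ we have $e_m-e_n\in V_n$. Hence $\langle e_m,e_n\rangle=s_n^2$ and $\langle u_m,u_n\rangle=s_n/s_m$.

Let $n_1<\dots<n_J\le N$ satisfy $s_{n_{j+1}}\le s_{n_j}/2$. The $(j,k)$ entry of the Gram matrix of $u_{n_1},\dots,u_{n_J}$ lies in $[0,2^{-|j-k|}]$. Its row sums, and hence its eigenvalues, are at most $3$. Thus $\sum_j\langle u_{n_j},w\rangle^2\le3$ for every unit vector $w$.

Now use the basis and eigenvalues belonging to $\hat C_N$. On $H_N$ we have $(\hat C_N-C)(u,v)=\sum_i(\lambda_i-1)\langle u,w_i\rangle\langle v,w_i\rangle$. By the Cauchy–Schwarz inequality and (2.6),

$$\sum_{j=1}^J\eta_{n_j}(\hat C_N)^2\le\sum_i(\lambda_i-1)^2\sum_{j=1}^J\langle u_{n_j},w_i\rangle^2\le3K. \tag{2.7}$$

*Step 3: the pigeonhole principle.* Suppose that $\eta_n(\hat C_n)\ge2\varepsilon>0$ for infinitely many $n$. By total boundedness, for infinitely many of these $n$ the functions $\hat C_n$ lie within $\varepsilon$ of one another. As $s_n\to0$, we can select $n_1<n_2<\cdots$ among them with $s_{n_{j+1}}\le s_{n_j}/2$. For $j\le J$,

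$$\eta_{n_j}(\hat C_{n_J})\ge\eta_{n_j}(\hat C_{n_j})-\varepsilon\ge\varepsilon.$$

Then (2.7) gives $J\varepsilon^2\le3K$ for every $J$, which is impossible. Hence $\eta_n(\hat C_n)\to0$. By (2.5) and (2.6), $r_n(\hat C_n)\to0$, and (1.1) follows from (2.2). □

**Remark 2.1.** A constant sequence is totally bounded, and equivalent Gaussian laws have contiguous finite-dimensional distributions. So Theorem 2.1 contains the result of Stein (1988) quoted in Section 1. It also covers every deterministic sequence satisfying the spectral conditions of Lemma 3.3 of Putter & Young (2001), since those conditions imply $\rho(\hat C_n,C)\to0$.

**Remark 2.2.** Only Step 3 uses total boundedness. For a deterministic sequence, contiguity alone gives $\sum_jr_{n_j}(\hat C_N)^2\le3K/c^2$ for indices as in Step 2. In particular, the ratio in (1.1) stays bounded. Contiguity does not prevent the sample size $N$ from being one of the few scales at which $\hat C_N$ does badly.

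## 3. Conditions for data-dependent weights

When $\hat C_n$ is random, Theorem 2.1 can be applied to each realisation. This controls $r_n(\hat C_n)$, which measures the loss when the estimated weights are applied to an independent copy of the process. In (1.1) the weights are applied to the data that produced them, so a further argument is needed.

**Definition 3.1.** A class $\mathcal C$ of covariance functions is *regular* if, for some $c>0$,

$$c\|u\|^2\le B(u,u)\le c^{-1}\|u\|^2\qquad(B\in\mathcal C,\ u\in H), \tag{3.1}$$

and if, for each $k\ge0$, there is a finite set $\mathcal C_k\subset\mathcal C$ such that every member of $\mathcal C$ is within $\rho$-distance $2^{-k}$ of $\mathcal C_k$, with

$$\sum_{k\ge0}2^{-k}\sqrt{\log|\mathcal C_k|}<\infty. \tag{3.2}$$

For instance, a family $\{C_\theta\}$ indexed by a bounded subset of $\mathbb R^q$ is regular if it satisfies (3.1) and $\rho(C_\theta,C_{\theta'})\le L|\theta-\theta'|$. In that case we may take $|\mathcal C_k|=O(2^{qk})$.

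**Theorem 3.1.** *Suppose that the estimators $\hat C_n$ take their values in a fixed regular class. If $s_n\to0$ and $\{\hat P_n\}$ is almost surely contiguous with respect to $\{P_n\}$, then (1.1) holds.*

A regular class is totally bounded, so $r_n(\hat C_n)\to0$ almost surely by Theorem 2.1. Theorem 3.1 is therefore a consequence of the following lemma.

**Lemma 3.2.** *If the $\hat C_n$ take their values in a fixed regular class $\mathcal C$ and $r_n(\hat C_n)\to0$ in probability, then (1.1) holds.*

*Proof.* For fixed $B\in\mathcal C$, the variable $X_n(B)=(e_n(B)-e_n)/s_n$ is centred normal with standard deviation $r_n(B)$. Since $\hat e_n/s_n=u_n+X_n(\hat C_n)$, it suffices to show that $E\,X_n(\hat C_n)^2\to0$.

For $A\in\mathcal C$, (3.1) and the minimising property of $e_n(A)$ give $c\|e_n(A)\|^2\le A(e_n,e_n)\le s_n^2/c$. Hence $r_n(A)\le1/c$ and, by (2.4),

$$\|X_n(A)-X_n(B)\|\le c^{-2}\rho(A,B)\qquad(A,B\in\mathcal C). \tag{3.3}$$

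Let $M_{nk}$ be the maximum of $|Y|/\|Y\|$ over the nonzero variables $Y$ of the form $X_n(A)$ or $X_n(A')-X_n(A)$, with $A\in\mathcal C_k$ and $A'\in\mathcal C_{k+1}$. An empty maximum is zero. There are at most $L_k=2|\mathcal C_k||\mathcal C_{k+1}|$ such variables. For $p\ge2$, a standard normal variable has $L^p$ norm at most $\sqrt p$. Taking $p=4+\log L_k$, we obtain

$$(EM_{nk}^4)^{1/4}\le L_k^{1/p}\sqrt p\le b_k:=3\sqrt{4+\log L_k}.$$

By (3.2), $\sum_k2^{-k}b_k<\infty$.

Given $B\in\mathcal C$, choose $B_k\in\mathcal C_k$ within $2^{-k}$ of $B$. By (3.3), for every $m$,

$$X_n(B)=X_n(B_m)+\sum_{k\ge m}\big(X_n(B_{k+1})-X_n(B_k)\big).$$

This series converges in the finite-dimensional space $V_n$, and hence at every value of the data. Using (3.3) again, we find that for all $B\in\mathcal C$ simultaneously,

$$|X_n(B)|\le r_n(B)M_{nm}+3c^{-2}\sum_{k\ge m}2^{-k}M_{nk}.$$

We may therefore put $B=\hat C_n$. The Cauchy–Schwarz and Minkowski inequalities yield

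$$\big(EX_n(\hat C_n)^2\big)^{1/2}\le b_m\big(E\,r_n(\hat C_n)^4\big)^{1/4}+3c^{-2}\sum_{k\ge m}2^{-k}b_k.$$

As $n\to\infty$, the first term tends to zero by bounded convergence. Letting $m\to\infty$ completes the proof. □

## 4. Examples

The first example disproves (PY) and shows that total boundedness cannot be omitted from Theorem 2.1. The second shows that (3.1) cannot be omitted from Theorem 3.1. The third is an application.

**Example 4.1. Contiguity without efficiency.** Let $x_0=0$ and $x_n=2^{1-n}$, and define $C$ and $\hat C_n$ by (1.2). The triangular covariance $C$ is strictly positive definite, and $\hat C_n$ is the sum of $C$ and another stationary covariance function. Moreover, $\sup_t|\hat C_n(t)-C(t)|=2^{-n}$.

Fix $n\ge2$ and put $h=x_n$. The points $x_0,\dots,x_{n-1}$ are multiples of $2h$ and include $0$, $2h$ and $1$. The two covariance matrices of $(Z_0,\dots,Z_n)$ are therefore related by

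$$\hat\Sigma_n=\Sigma_n+\tfrac12h\,gg^T,\qquad g=(1,\dots,1,-1)^T. \tag{4.1}$$

*The predictors.* Under $C$, increments over non-overlapping subintervals of $[0,1]$ are independent, with variance twice the length of the interval. Every element of $Z_1-Z_0+V_n$ has the form

$$u=\big(Z(h)-Z(0)\big)+a\big(Z(2h)-Z(h)\big)+v,\qquad a\in\mathbb R,\ v\in V_{n-1},$$

and the three terms are independent. The coefficient vector of $u$ has scalar product $-2(1-a)$ with $g$. Consequently

$$C(u,u)=2h(1+a^2)+\|v\|^2,\qquad\hat C_n(u,u)=C(u,u)+2h(1-a)^2. \tag{4.2}$$

The first expression is minimised at $v=0$, $a=0$, and the second at $v=0$, $a=\frac12$. So the two predictors are $Z(h)$ and $\frac12(Z(h)+Z(2h))$, and

$$E_Ce_n^2=2h\to0,\qquad\frac{E_C\hat e_n^{\,2}}{E_Ce_n^2}=\frac54.$$

*Contiguity.* Put

$$W=Z(0)+Z(1)+h^{-1}\big(Z(0)-2Z(h)+Z(2h)\big).$$

For $t\in[0,1]$,

$$\operatorname{cov}_C(Z(t),W)=1+h^{-1}\big(-t+2|t-h|-|t-2h|\big).$$

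This equals $-1$ at $t=h$, and $1$ at $t=0$ and for $t\ge2h$. Thus the coefficient vector of $W$ is $\Sigma_n^{-1}g$, and $\operatorname{var}_CW=g^T\Sigma_n^{-1}g=2+4/h$.

Let $\xi=W/(\operatorname{var}_CW)^{1/2}$. By (4.1), the variance of $\xi$ under $\hat P_n$ is $\lambda=1+\frac12h(2+4/h)=3+h\le4$. A linear combination that is uncorrelated with $\xi$ under $P_n$ has coefficient vector orthogonal to $g$, so none of its covariances change. Hence

$$\frac{d\hat P_n}{dP_n}=\lambda^{-1/2}\exp\Big\{\frac12\Big(1-\frac1\lambda\Big)\xi^2\Big\},$$

which lies between $\frac12$ and $\exp(\xi^2/2)$. For every event $F$ and every $M>0$, Chebyshev's inequality now gives

$$P_n(F)\le2\hat P_n(F),\qquad\hat P_n(F)\le\exp(M^2/2)P_n(F)+4/M^2.$$

The two sequences are thus mutually contiguous. All the hypotheses of (PY) hold, and its conclusion fails.

*Dense locations.* The failure is not caused by the sparseness of the design. List the dyadic rationals of $(0,1]$ as $1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. Define $\hat C_n$ by (1.2) when $x_n=2^{-k}$ for some $k\ge1$, and put $\hat C_n=C$ otherwise. At the former indices the calculation above applies unchanged. Contiguity still holds, and the ratio equals $5/4$ infinitely often.

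*The gap in the original proof.* Putter & Young suppose that the variance of $u_n$ under $\hat C_n$ has a limit other than one along a subsequence. In their equation (2.22) they infer that an average of the $u_n^2$ has an expectation with the same limit. But that expectation is taken under a single covariance function, whereas the supposition uses a different one for each term. In example (1.2),

$$\hat C_n(u_n,u_n)=2,\qquad\hat C_N(u_n,u_n)=1\qquad(N>n\ge2).$$

This also shows that $\rho(\hat C_n,\hat C_N)\ge1$, so the sequence is not totally bounded.

**Example 4.2. Rare bad estimates.** Keep $C(t)=(1-|t|)_+$, $x_0=0$ and $x_n=2^{1-n}$. For $n\ge3$, let $\hat C_n(t)=\mathbf 1_{\{t=0\}}$ on the event $F_n=\{|Z_1-Z_2|\le1/n\}$. In all other cases let $\hat C_n=C$. Almost surely $\hat C_n=C$ for all large $n$, so contiguity holds almost surely. The estimators take only two values, so (3.2) holds as well.

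On $F_n$ the predictor is the sample mean, and

$$\hat e_n=(Z_n-Z_0)+\sum_{k=1}^{n-1}\frac kn(Z_k-Z_{k+1}).$$

The term with $k=2$ is centred, has variance $2/n^2$, and is independent of $F_n$ and the other terms. Therefore $E_C\hat e_n^{\,2}\ge2n^{-2}P_n(F_n)$, and this lower bound is of order $n^{-3}$. Since $E_Ce_n^2=2^{2-n}$, the ratio in (1.1) tends to infinity. So the passage from deterministic to random $\hat C_n$ at the end of the original proof also needs an extra assumption.

**Example 4.3. Matérn covariance functions.** Let $d\le3$, and suppose that the locations form a bounded set with $x_0$ as a limit point, so that $s_n\to0$. For a known $\nu>0$, let $C_{\phi,\alpha}$ have spectral density

$$f_{\phi,\alpha}(\omega)=\phi\,(\alpha^2+|\omega|^2)^{-\nu-d/2},\qquad\phi>0,\quad\alpha\in[\alpha_-,\alpha_+]\subset(0,\infty),$$

and let $C=C_{\phi_0,\alpha_0}$ belong to this family. The exponential model is the case $\nu=\frac12$. We claim that (1.1) holds for *every* sequence of estimators $(\hat\phi_n,\hat\alpha_n)$ with values in this parameter set.

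The weights do not depend on $\phi$, so it is enough to consider $\mathcal C=\{C_{\phi_0,\alpha}:\alpha_-\le\alpha\le\alpha_+\}$. We have $|\partial_\alpha\log f_{\phi_0,\alpha}|\le(2\nu+d)/\alpha_-$. Hence $f_{\phi_0,\alpha}/f_{\phi_0,\alpha_0}$ is bounded away from zero and infinity and is Lipschitz in $\alpha$, uniformly in $\omega$. Thus $\mathcal C$ is regular.

Zhang (2004, Theorem 2) proved that, for $d\le3$, centred Matérn laws with the same $\nu$ and $\phi$ are equivalent on bounded sets. Theorem 2.1, applied to constant sequences, then gives $\eta_n(B)\to0$ for each $B\in\mathcal C$. The functions $\eta_n$ are $1$-Lipschitz and $\mathcal C$ is totally bounded, so the convergence is uniform. Together with (2.5), this yields

$$\sup_{B\in\mathcal C}\eta_n(B)\to0,\qquad\sup_{B\in\mathcal C}r_n(B)\to0. \tag{4.3}$$

The claim follows from Lemma 3.2.

## 5. The estimated prediction error

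The prediction error is usually estimated by $\hat s_n^2=\hat C_n(\hat e_n,\hat e_n)$. Lemma 5.1 of Putter & Young (2001) asserts that $\hat s_n^2/\operatorname{var}_C(\hat e_n)\to1$ under the hypotheses of (PY). This also fails: in example (1.2), formula (4.2) gives $\hat s_n^2=3h$, so the ratio is $6/5$. The next lemma identifies exactly what must be added to contiguity to obtain both conclusions for a deterministic sequence.

**Lemma 5.1.** *Let $\{\hat C_n\}$ be deterministic, with $\{\hat P_n\}$ contiguous with respect to $\{P_n\}$. Then (1.1) and $\hat s_n^2/s_n^2\to1$ both hold if and only if $\eta_n(\hat C_n)\to0$.*

*Proof.* For any covariance function $B$, (2.1) gives

$$B(e_n(B),e_n(B))=B(e_n,e_n(B))=s_n^2+(B-C)(e_n,e_n(B)).$$

Therefore

$$\Big|\frac{B(e_n(B),e_n(B))}{s_n^2}-1\Big|\le\eta_n(B)\sqrt{1+r_n(B)^2}. \tag{5.1}$$

Together with (2.2), (2.5) and (2.6), this proves sufficiency.

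Conversely, suppose that both limits hold, and put $X_n=(\hat e_n-e_n)/s_n$, so that $\|X_n\|\to0$. For $v\in V_n$, (2.1) and (2.6) give

$$|(\hat C_n-C)(u_n,v)|=|\hat C_n(X_n,v)|\le c^{-1}\|X_n\|\|v\|.$$

They also give $\hat C_n(u_n,u_n)=\hat s_n^2/s_n^2+\hat C_n(X_n,X_n)\to1$. Since $H_n$ is the orthogonal sum of $V_n$ and the span of $u_n$, it follows that $\eta_n(\hat C_n)\to0$. □

Consequently $\hat s_n^2/E_C\hat e_n^{\,2}\to1$ under the conditions of Theorem 2.1, and almost surely under those of Theorem 3.1.

In Example 4.3, (4.3) and (5.1) show that this ratio is $(\hat\phi_n/\phi_0)(1+o(1))$. It thus tends to one almost surely whenever $\hat\phi_n$ is strongly consistent. Kaufman & Shaby (2013, Theorem 2) prove strong consistency for the maximum likelihood estimator with $\alpha$ restricted to a compact interval. They conjecture that the corresponding plug-in predictor, with known zero mean, is asymptotically efficient and has an asymptotically correct estimated error. By the last remark of Section 1, both properties hold in the setting of Example 4.3.
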